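\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\pf}{\textbf{Proof}. }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The sharp ratio of RMSE to ideal RMSE in source identification for one-dimensional parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of a spatio-temporal (S-T) source built from $m$ modes cannot be more accurate than the truncated source itself, whose error Feng and Li call the ideal RMSE. We determine by what factor this benchmark must be missed in the worst case when the data come from $n\ge m$ fixed, noise-free point sensors. An additional lag error, proportional to the rate of change of the slow source, is allowed. For linear reaction-diffusion systems on an interval with Dirichlet or Robin ends, the best factor over all placements and all estimators is $\Phi(m/n)+O(m^{-1/3})$. The function $\Phi$ is explicit and independent of the system, and $\Phi(1)=\pi^2/\sqrt{48}\approx1.4246$. An adaptive observer with evenly spaced sensors reaches this limit. If $m/n$ has a positive limit, all asymptotically optimal placements are asymptotically evenly spaced. For a uniform rod with Dirichlet ends, we also bracket the critical learning rate beyond which the observer loses optimality.
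\end{abstract}

\section{Introduction}
Hot spots and leaks in thermal or transport-reaction processes act as unknown S-T sources in a distributed parameter system (DPS). Usually they have to be reconstructed from a few point measurements. Feng and Li~\cite{FL} did this for linear parabolic DPSs by applying an adaptive observer of the type in~\cite{ZJC} to the first $m$ modes. They proved that the error is uniformly ultimately bounded.

Their numerical study compares two indices. The root of mean squared error (RMSE) measures the actual estimate. The \emph{ideal RMSE} is the error that would remain if the $m$ slow coefficients of the source were known exactly. With $n=m=2,3,4$ sensors, the quotients of the two columns of their Table~I are $1.03$, $1.08$ and $1.19$. It is natural to ask whether this quotient can grow without bound, and how small the best design can make it for all sources at once. The question makes precise the joint choice of sensor locations and learning rate that is left open in~\cite{FL}.

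Sensor placement for parabolic equations has been studied under other criteria, such as randomized observability~\cite{PTZ} and A-optimality~\cite{AN}. The work closest to our question concerns static recovery and falls into two groups.
\begin{itemize}
\item In the parametrized-background data-weak (PBDW) method~\cite{MPPY,BCDDPW}, the best ratio of recovery error to truncation error is the reciprocal of an inf-sup constant. For sine modes and point values in $H_0^1$, Binev, Cohen, Mula and Nichols~\cite{BCMN} showed that $O(m)$ evenly spaced sensors keep this constant away from zero; see also~\cite[Sec.~5]{Mula}. For even spacing on a circle, the relevant angles follow from an aliasing formula~\cite{Sch}. These results evaluate one placement and do not exclude better ones.
\item Exactly optimal nodes are known for certain smoothness classes, in recovery~\cite{MM} and in periodic quadrature~\cite{Zh}. There the error is compared with the norm of a derivative rather than with the truncation error.
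\end{itemize}
To our knowledge, the limit of the best ratio over all placements has not been determined, even in the static case.

We determine it for linear reaction-diffusion systems on an interval with fixed, noise-free point sensors. The results are the following.
\begin{itemize}
\item The best ratio is $\Phi(m/n)+O(m^{-1/3})$, uniformly in $n\ge m$, with $\Phi$ given in (\ref{Phi}) (Theorem~\ref{th1}). For large $m$, the unavoidable loss is about $42\%$ with one sensor per mode and $0.7\%$ with two.
\item If $m/n\to\theta>0$, only asymptotically even spacing reaches the limit (Theorem~\ref{th2}).
\item For a uniform Dirichlet rod with even spacing, the observer has the best ratio of any estimator exactly up to a critical learning rate, which we bracket (Theorem~\ref{th3}). When $m/n$ is bounded below, its lag at that rate is optimal up to a constant factor (Theorem~\ref{th4}).
\item In the $H_0^1$ setting of~\cite{BCMN}, the same method gives the limit of the best inf-sup constant (Corollary~\ref{cor}).
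\end{itemize}
The main step is to construct, for an arbitrary placement, a source that the sensors cannot see. It is built from a superposition of Blaschke products. Using such products as invisible functions is classical for analytic classes~\cite{Os}. Superposing exponential weights is familiar from universal optimality~\cite{CK}.

Section~\ref{s2} formulates the problem and Section~\ref{s3} specifies the observer. Section~\ref{s4} contains the analysis. Section~\ref{s5} evaluates the formulas for the rod of~\cite{FL}, and Section~\ref{s6} concludes.

\section{Preliminaries and problem statement}\label{s2}
\subsection{System description}
The plant is
\begin{equation}\label{plant}
x_t=x_{zz}-q(z)x+f(z,t),\quad 0<z<\pi,\qquad x(z,0)=0,\qquad
\bm y(t)=\big(x(z_j,t)\big)_{j=1}^n .
\end{equation}
Here $q\in L^\infty(0,\pi)$ is real, $f$ is the unknown source, and $Z=\{z_1,\dots,z_n\}\subset[0,\pi]$ is the set of sensors. Each end carries either the Dirichlet condition $x=0$ or a Robin condition $x_z=bx$, with real $b=b_0$ or $b=b_\pi$.

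The operator $\cL=-\partial_z^2+q$ with these conditions is self-adjoint on a domain $\mathcal D\subset H^2(0,\pi)$. It has eigenvalues $\lambda_1<\lambda_2<\cdots$ and orthonormal eigenfunctions $\phi_k$. Let $\Pi_s$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$, and let $\Pi_f=I-\Pi_s$. In modal coordinates,
\[
\dot{\bm x}_s=-\bm\Lambda_s\bm x_s+\bm f_s,\qquad
\dot{\bm x}_f=-\bm\Lambda_f\bm x_f+\bm f_f,\qquad
\bm y=\bm C_s\bm x_s+\bm C_f\bm x_f ,
\]
where $\bm\Lambda_s,\bm\Lambda_f$ are diagonal and $[\bm C_s\ \bm C_f]=(\phi_k(z_j))_{j,k}$.

\begin{assumption}
$1\le m\le n$ and $\lambda_{m+1}>0$.
\end{assumption}

This is assumed throughout; the slow modes may be unstable. We write $\|\cdot\|$ for the norm of $L^2(0,\pi)$ or $\ell^2$, and $\|g\|_T^2=\int_0^T\|g(t)\|^2dt$. The symbols $c,m_0,h_0$ denote positive constants that depend only on $q$ and the boundary conditions. The value of $c$ may change between occurrences.

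\begin{remark}
Known inputs, boundary data and initial states can be subtracted by linearity. The equation $x_t=a_2x_{zz}+a_1x_z+a_3x+f$ of~\cite{FL}, with $a_2>0$, takes the form (\ref{plant}) after multiplication by $e^{a_1z/(2a_2)}$ and rescaling. If $a_1\ne0$, errors are thereby measured in the weighted norm that makes the modes orthogonal.
\end{remark}

\subsection{Problem statement}
A source is \emph{admissible} if $\|f\|_T$ and $\|\dot{\bm f}_s\|_T$ are finite for all $T$ and $\bm f_s(0)=0$. The finiteness conditions are mean-square forms of Assumptions~2 and~3 of~\cite{FL}. No smoothness of $\bm f_f$ is required. An \emph{estimator} is any map $\bm y\mapsto\hat f$. It need not be linear, causal or finite-dimensional. It has \emph{performance} $(R,\tau)$ if
\begin{equation}\label{perf}
\|\hat f-f\|_T\le R\,\|\Pi_ff\|_T+\tau\,\|\dot{\bm f}_s\|_T
\qquad\text{for all admissible $f$ and all $T>0$.}
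\end{equation}
After division by $\sqrt{\pi T}$, the first two norms are the RMSE and the ideal RMSE. We call $R$ the \emph{ratio} and $\tau$ the \emph{lag}. Theorem~\ref{th4} shows that the lag term cannot be omitted. Let $R(m,Z)$ be the infimum of $R$ over all estimators and all finite $\tau$. The problem is:
\begin{quote}
Find $R^*(m,n)=\inf_{|Z|=n}R(m,Z)$, together with the placements and learning rates that reach it.
\end{quote}
The answer involves the function
\begin{equation}\label{Phi}
\Phi(\theta)=\Bigg(\sum_{l\in\mathbb Z}\Big(\frac{\theta}{\theta+2l}\Big)^4\Bigg)^{1/2}
=\Big(\frac{\pi\theta/2}{\sin(\pi\theta/2)}\Big)^2\sqrt{\frac{2+\cos\pi\theta}{3}},\qquad 0<\theta\le1 .
\end{equation}
The series shows that $\Phi>1$ and that $\Phi$ is increasing. The closed form shows that it is Lipschitz, with $\Phi(1)=\pi^2/\sqrt{48}$.

\section{Inverse S-T model design}\label{s3}
Suppose that $\bm C_s$ has a left inverse $\bm F$. For $\sigma,\gamma>0$, take the observer of~\cite{FL} with gain $\bm L=(\sigma\bm I-\bm\Lambda_s)\bm F$ and learning rate $\bm\Gamma=\gamma\bm I$:
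\begin{equation}\label{obs}
\dot{\hat{\bm x}}_s=-\bm\Lambda_s\hat{\bm x}_s+\hat{\bm f}_s-\bm L\bm e_y,\qquad
\bm e_y=\bm C_s\hat{\bm x}_s-\bm y,\qquad
\hat{\bm f}_s=-\gamma\bm F\Big(\bm e_y+\sigma\int_0^t\bm e_y\Big).
\end{equation}
It starts from $\hat{\bm x}_s(0)=0$, and the source estimate is $\hat f=\sum_{j\le m}\hat f_{s,j}\phi_j$.

Let $p$ be the Laplace variable. Then (\ref{obs}) gives $(p+\sigma)\bm F\bm e_y=\hat{\bm f}_s-(p+\bm\Lambda_s)\bm F\bm y$ and $p\hat{\bm f}_s=-\gamma(p+\sigma)\bm F\bm e_y$. Since $\bm F\bm y=\bm x_s+\bm F\bm C_f\bm x_f$,
\begin{equation}\label{err}
\hat{\bm f}_s-\bm f_s=\bm G(p)\bm f_f-\frac{1}{p+\gamma}\dot{\bm f}_s,\qquad
\bm G(p)=\frac{\gamma(p+\bm\Lambda_s)}{p+\gamma}\,\bm F\bm C_f\,(p+\bm\Lambda_f)^{-1}.
\end{equation}
The fast part of the error is $-\bm f_f$. By causality and Plancherel's theorem, the observer has performance $(R_\gamma,1/\gamma)$, where
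\begin{equation}\label{Rg}
R_\gamma^2=1+\sup_{\omega\in\mathbb R}\|\bm G(\ii\omega)\|^2 .
\end{equation}
Sources with $\bm f_s=0$ show that no smaller ratio holds for this observer.

\begin{remark}
This design satisfies the matrix conditions of~\cite[Theorem~1]{FL}. In the notation used there, take $\bm P=\bm I$, $\mu_1=\mu_2=1$ and $\bm G_1=\bm G_2=\bm I/2$. The leading blocks are $\bm\Xi_{11}=-2\sigma\bm I$, $\bm\Xi_{21}=\bm I$ and $\bm\Xi_{22}=-\bm I/\sigma$, so $\bm\Xi<0$ for large $\varepsilon_1$.
\end{remark}

\section{Theoretical analysis}\label{s4}
\subsection{Lemmas}
Define
\[
V_Z=\{w\in\mathcal D:\ w|_Z=0\},\qquad
\beta(Z)=\inf\big\{\|\Pi_f\cL w\|/\|\cL w\|:\ w\in V_Z,\ \cL w\ne0\big\}\le1 .
\]
The first lemma reduces the dynamic problem to this static quantity. The matrix $\bm F$ in its proof is the PBDW reconstruction of~\cite{MPPY,BCDDPW}.

\begin{lemma}\label{l1}
(i) $R(m,Z)\ge1/\beta(Z)$.

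(ii) If $\bm C_s$ has full column rank and $\beta(Z)>0$, then equality holds. For a suitable $\bm F$, one has $R_\gamma\to1/\beta(Z)$ as $\gamma\to0$, and $R_\gamma=1/\beta(Z)$ whenever $\gamma\le\min_{j\le m}|\lambda_j|$.
\end{lemma}

\pf (i) Taking $f=0$ in (\ref{perf}) shows that the estimator returns $0$ when $\bm y=0$. Let $\chi(t)$ be smooth, zero near $t=0$, and equal to $1$ for $t\ge1$. For $w\in V_Z$, the state $x=\chi w$ has zero output. Its source is admissible and equals $\cL w$ for $t\ge1$. Dividing (\ref{perf}) by $\sqrt T$ and letting $T\to\infty$ gives $\|\cL w\|\le R\|\Pi_f\cL w\|$.

(ii) The map $\bm H=\bm C_f\bm\Lambda_f^{-1}$ is bounded on $\ell^2$, because point evaluation is bounded on $\mathcal D$. Let $\mathcal N=\{\bm g:\bm H\bm g\in\ran\bm C_s\}$. Each vector in $\ran\bm C_s+\ran\bm H$ is uniquely of the form $\bm C_s\bm\xi+\bm H\bm g$ with $\bm g\perp\mathcal N$. Let $\bm F$ send it to $\bm\xi$, and extend $\bm F$ linearly to $\mathbb R^n$. Then $\bm F\bm C_s=\bm I$.

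For any $\bm g$, let $\bm g'$ be its projection onto $\mathcal N$ and let $\bm\xi=\bm F\bm H\bm g$. Then $\bm C_s\bm\xi=\bm H\bm g'$, so the function with coordinates $(\bm\xi,-\bm\Lambda_f^{-1}\bm g')$ lies in $V_Z$. Hence $\|\bm\Lambda_s\bm\xi\|^2\le(\beta^{-2}-1)\|\bm g'\|^2$, which gives $\|\bm\Lambda_s\bm F\bm H\|^2\le\beta^{-2}-1$.

For $p=\ii\omega$ we have $\|\bm\Lambda_f(p+\bm\Lambda_f)^{-1}\|\le1$ and $|\gamma(p+\lambda_j)/(p+\gamma)|\le\max(\gamma,|\lambda_j|)$. Therefore
\[
\|\bm G(\ii\omega)\|\le\big\|\operatorname{diag}\big(\max(\gamma,|\lambda_j|)\big)\bm F\bm H\big\|.
\]
Together with (\ref{Rg}) and (i), this proves the claims.\epf

We compare $\cL$ with the model operator $\cL_0=-\partial_z^2$, in which every Robin condition is replaced by the Neumann condition. The corresponding objects are written $V_Z^0$, $\Pi_s^0$, $\Pi_f^0$ and $\beta_0$. The eigenfunctions of $\cL_0$ are $\cs(\omega_kz)$ with $\omega_k=k-d$, $k\ge1$. Here $d\in\{0,\frac12,1\}$ is half the number of Neumann ends. The function $\cs$ is $\sin$ if the left end is Dirichlet, and $\cos$ otherwise. Each eigenfunction with $\omega_k>0$ has norm $\sqrt{\pi/2}$. The \emph{gaps} of $Z$ are the components of $(0,\pi)\setminus Z$.

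\begin{lemma}\label{l2}
If all gaps have length at most $h\le h_0$, then $\cL$ is injective on $V_Z$ and
$|\beta(Z)-\beta_0(Z)|\le c(h+m^{-1/2})$.
\end{lemma}

The proof is in the Appendix. Next, put $M=\omega_{n+1}$, and let $Z_n$ consist of the $n$ zeros of $\cs(Mz)$ in $(0,\pi)$. These points have the constant spacing $\pi/M$. The following is a standard aliasing computation.

\begin{lemma}\label{l3}
$1/\beta_0(Z_n)\le\Phi(m/n)$.
\end{lemma}

\pf For $j\le n$, write $k\sim j$ if $\omega_k=|\omega_j+2lM|$ for some integer $l\ne0$. These classes are disjoint and contain only indices $k>n$. On $Z_n$ we have $\cs(\omega_kz)=\pm\cs(\omega_jz)$ for $k\sim j$, with a sign independent of the point. The eigenfunctions with $k>n$ that belong to no class vanish on $Z_n$. The first $n$ eigenfunctions are independent on $Z_n$, since $\cs(\omega_jz)/\cs(\omega_1z)$ is a polynomial of degree $j-1$ in $\cos z$.

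Thus every $w=\sum_kw_k\cs(\omega_kz)\in V^0_{Z_n}$ satisfies $w_j=\sum_{k\sim j}\pm w_k$. If $\omega_j>0$, the Cauchy--Schwarz inequality gives
\[
\omega_j^4w_j^2\le\big(\Phi(\omega_j/M)^2-1\big)\sum_{k\sim j}\omega_k^4w_k^2 .
\]
A mode with $\omega_j=0$ does not contribute to $w''$. Sum over $j\le m$ and use $\omega_j/M\le m/n$.\epf

The next two lemmas treat an arbitrary set $Z$ of $n$ points. Put
\[
N=2n,\qquad \mu=\omega_m,\qquad S=\sum_{l\ne0}(\mu+lN)^{-4},
\]
and assume $m\ge2$, so that $0<\mu\le N/2$. Then $N^{-4}\le S\le cN^{-4}$ and $\mu^4S=\Phi(\mu/n)^2-1$. For $v>0$, define the Blaschke product
\begin{equation}\label{B}
B_v(\zeta)=\prod_{j=1}^n\prod_{\pm}\frac{e^{\ii\zeta}-e^{-v\pm\ii z_j}}{1-e^{-v\mp\ii z_j}e^{\ii\zeta}}
=e^{-Nv}+2\sinh(Nv)\sum_{k\ge1}u_k(v)e^{\ii k\zeta}.
\end{equation}
The second equality defines the coefficients $u_k(v)$, which are real. We have $|B_v|=1$ on the real line, $|B_v|\le1$ above it, and $B_v(\pm z_j+\ii v)=0$. Parseval's identity and these zeros give
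\begin{equation}\label{key}
\sum_{k\ge1}u_k(v)^2=A(v),\qquad
\sum_{k\ge1}u_k(v)e^{-kv}e^{\pm\ii kz_j}=-A(v),\qquad
A(v):=\frac1{e^{2Nv}-1}.
\end{equation}
The right-hand sides do not depend on the placement. This is the source of the lower bound.

For $a=\pm\mu$, let $d\nu_a=\frac83v^3e^{-2av}dv$ on $(0,\infty)$. Define, for $k\ge1$,
\begin{equation}\label{psi}
\psi_0=S,\qquad \psi_{\pm k}=\int u_k(v)e^{-kv}\,d\nu_{\pm\mu},\qquad \xi_k=(\mu+k)^4\psi_k,
\end{equation}
and define the deficit
\begin{equation}\label{Delta}
\Delta=\int\sum_{k\ge1}\big(u_k(v)-\xi_ke^{-kv}\big)^2d\nu_\mu\ \ge0 .
\end{equation}

\begin{lemma}\label{l4}
The series $\psi(z)=\sum_{k\in\mathbb Z}\psi_ke^{\ii kz}$ converges absolutely and vanishes on $Z$. Moreover,
\begin{equation}\label{energy}
\sum_{k\ge1\ \mathrm{or}\ k<-\mu}(\mu+k)^4\psi_k^2\le S-\Delta,
\end{equation}
and $g_+(z)=\sum_{k\ge1}(\mu+k)^2\psi_ke^{\ii kz}$ satisfies $\|g_+\|_\infty\le c\sqrt S$.
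\end{lemma}

\pf If $k+a>0$, then $\int e^{-2kv}d\nu_a=(k+a)^{-4}$. Expanding $A$ as a geometric series therefore gives
\begin{equation}\label{AS}
\int A\,d\nu_\mu+\int A\,d\nu_{-\mu}=S.
\end{equation}
By (\ref{key}), $\sum_k|u_k|e^{-kv}\le A^{1/2}(e^{2v}-1)^{-1/2}$. This is integrable against both measures, because $2\mu\le N$. So the series converges absolutely, and (\ref{key}) and (\ref{AS}) give $\psi(z_j)=S-S=0$.

For $a=\pm\mu$ and $k\ge1$ with $k+a>0$, expanding the square yields
\[
(k+a)^4\psi_{\pm k}^2=\int u_k^2\,d\nu_a-\int\big(u_k-(k+a)^4\psi_{\pm k}e^{-kv}\big)^2d\nu_a .
\]
Summing over these $k$ and both signs, and using (\ref{key}) and (\ref{AS}), proves (\ref{energy}).

Finally, $B_v-e^{-Nv}$ is bounded by $2$ in the upper half-plane. By Cauchy's estimate, its $r$th derivative at $z+\ii v$ is at most $2\,r!/v^r$ in modulus. Hence
\[
\int\frac{\big[(\mu-\ii\partial_\zeta)^2(B_v-e^{-Nv})\big](z+\ii v)}{2\sinh Nv}\,d\nu_\mu
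\]
converges uniformly in $z$. It has the Fourier coefficients of $g_+$, so
\[
\|g_+\|_\infty\le\frac83\int_0^\infty\frac{\mu^2v^3+2\mu v^2+2v}{\sinh Nv}\,dv\le cN^{-2}\le c\sqrt S .
\]
\epf

The function $e^{\ii\mu z}\psi$ vanishes on $Z$ but need not satisfy the boundary conditions. Its real or imaginary part does, but then positive and negative frequencies interfere. A small shift of the frequency $\mu$ makes this interference negligible.

\begin{lemma}\label{l5}
If $m\ge m_0$ and $\beta_0(Z)>0$, then
\[
\big(\beta_0(Z)^{-2}-1\big)\big(1-\Delta/S+cm^{-1/3}\big)\ge\Phi(\mu/n)^2-1-cm^{-1/3}.
\]
\end{lemma}

\pf Let $K=\lceil m^{2/3}\rceil$, so that $K\le\mu/4$ for large $m$. For $\omega$ in $\Omega=\{\mu,\mu-1,\dots,\mu-K+1\}$, put
\[
w_\omega(z)=\sum_{k\in\mathbb Z}\psi_k\cs\big((\omega+k)z\big)=\mathcal R\big(e^{\ii\omega z}\psi(z)\big),
\]
where $\mathcal R=\operatorname{Im}$ if $\cs=\sin$ and $\mathcal R=\operatorname{Re}$ if $\cs=\cos$. Each term is zero or an eigenfunction of $\cL_0$ of frequency $|\omega+k|$. Each frequency occurs at most twice. By Lemma~\ref{l4}, $w_\omega\in V_Z^0$.

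\emph{Fast part.} Let $I=\{k\ge1\}\cup\{k\le-3\mu/2\}$. If $k\notin I$, then $|\omega+k|\le\mu$, so the term is slow. If $k\in I$, then $|\mu+k|\ge\mu/2$ and
\[
|(\omega+k)^2-(\mu+k)^2|\le5(K/\mu)(\mu+k)^2 .
\]
Put $g=\sum_{k\in I}(\mu+k)^2\psi_ke^{\ii kz}=g_++g_-$. By (\ref{energy}),
\begin{equation}\label{fast1}
\|\Pi_f^0w_\omega''\|\le\|\mathcal R(e^{\ii\omega z}g)\|+c(K/\mu)\sqrt S .
\end{equation}
Let $\langle\cdot\rangle$ denote the mean over $(-\pi,\pi)$. The function $\mathcal R(e^{\ii\omega z}g)$ is even or odd, so its squared norm on $(0,\pi)$ is $\frac\pi2\big(\langle|g|^2\rangle\pm\operatorname{Re}\langle e^{2\ii\omega z}g^2\rangle\big)$. Now $2\omega$ is an integer in $(0,2\mu]$. The frequencies of $g_+^2$ are positive, and those of $g_-^2$ are at most $-3\mu$. So only the mixed term contributes to the second mean, and
\begin{equation}\label{fast2}
\|\mathcal R(e^{\ii\omega z}g)\|^2\le\tfrac\pi2\big(S-\Delta+2|J_\omega|\big),\qquad
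J_\omega=\langle e^{2\ii\omega z}g_+g_-\rangle .
\end{equation}

\emph{Slow part.} The frequency $\omega$ is slow and arises from $k=0$ and $k=-2\omega$. Hence
\begin{equation}\label{slow}
\|\Pi_s^0w_\omega''\|\ge\sqrt{\pi/2}\;\omega^2\big(S-|\psi_{-2\omega}|\big).
\end{equation}

\emph{Choice of $\omega$.} Bessel's inequality and Lemma~\ref{l4} give $\sum_{\omega\in\Omega}|J_\omega|^2\le\langle|g_+g_-|^2\rangle\le cS^2$. Since $-2\omega\in I$, (\ref{energy}) gives $\sum_{\omega\in\Omega}\mu^4\psi_{-2\omega}^2\le16S$. Therefore some $\omega\in\Omega$ satisfies both
\[
|J_\omega|\le cS/\sqrt K,\qquad \mu^2|\psi_{-2\omega}|\le c\sqrt{S/K}.
\]
For this $\omega$, let $w=w_\omega/\sqrt{\pi S/2}$. Both $K^{-1/2}$ and $K/\mu$ are $O(m^{-1/3})$, and $\mu^4S$ is bounded. So (\ref{fast1})--(\ref{slow}) give
\[
\|\Pi_f^0w''\|^2\le1-\Delta/S+cm^{-1/3},\qquad \|\Pi_s^0w''\|^2\ge\mu^4S-cm^{-1/3}.
\]
The claim follows from $\|\Pi_s^0w''\|^2\le(\beta_0^{-2}-1)\|\Pi_f^0w''\|^2$.\epf

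\subsection{The optimal ratio and the optimal placements}
\begin{theorem}\label{th1}
For the system (\ref{plant}) and all $n\ge m\ge m_0$,
\[
\Phi(m/n)-cm^{-1/3}\le R^*(m,n)\le R(m,Z_n)\le\Phi(m/n)+cm^{-1/2}.
\]
The last bound also holds for the ratio of the observer (\ref{obs}) with sensors $Z_n$, a suitable $\bm F$ and small enough $\gamma$. In particular, $R^*(m,m)\to\pi^2/\sqrt{48}$.
\end{theorem}

\pf Lemmas~\ref{l2} and~\ref{l3} give $\beta(Z_n)\ge1/\Phi(m/n)-cm^{-1/2}>0$. If $w\in V_{Z_n}$ and $\Pi_fw=0$, this forces $\cL w=0$, and then $w=0$ by Lemma~\ref{l2}. So $\bm C_s$ has full column rank, and Lemma~\ref{l1}(ii) gives the upper bounds.

For the lower bound, let $Z$ be arbitrary and $K=\lceil m^{2/3}\rceil$. Enlarge $Z$ to a set $Z'$ of $n'=n+K$ points that contains $j\pi/(K+1)$ for $1\le j\le K$. Since $V_{Z'}\subset V_Z$, Lemmas~\ref{l1}(i) and~\ref{l2} give
\begin{equation}\label{chain}
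1/R(m,Z)\le\beta(Z)\le\beta(Z')\le\beta_0(Z')+cm^{-1/2}.
\end{equation}
Lemma~\ref{l5} for $Z'$, with $\Delta\ge0$, gives $\beta_0(Z')\le1/\Phi(\mu/n')+cm^{-1/3}$. Finally, $|\mu/n'-m/n|\le(K+1)/n\le cm^{-1/3}$, and $\Phi$ is Lipschitz.\epf

\begin{theorem}\label{th2}
Let $m\to\infty$ and $m/n\to\theta\in(0,1]$. Suppose that the $n$-point sets $Z$ satisfy $R(m,Z)\to\Phi(\theta)$. Then the lengths $h_j$ of their gaps satisfy
\[
\sum_j|h_j-\pi/n|\to0 .
\]
\end{theorem}

\pf It suffices to prove this along a subsequence of any given subsequence. Take $Z'$ as in the preceding proof, and form $N=2n'$, $S$, $B_v$, $\xi_k$ and $\Delta$ from $Z'$. By (\ref{chain}), $\limsup1/\beta_0(Z')\le\Phi(\theta)$. Since $\Phi(\theta)>1$, Lemma~\ref{l5} forces $\Delta/S\to0$. Hence $N^4\Delta\to0$.

\emph{Step 1: the spectrum concentrates near the multiples of $N$.} Substitute $v=\alpha/N$ in (\ref{Delta}) and use $2\mu\le N$. This gives
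\[
\int_0^\infty\sum_{k\ge1}\big(u_k(\alpha/N)-\xi_ke^{-k\alpha/N}\big)^2\alpha^3e^{-\alpha}\,d\alpha\to0 .
\]
Along a subsequence, the inner sum tends to zero for almost every $\alpha$. Call these values good. By (\ref{key}),
\[
\sum_{k\ge1}\xi_k^2e^{-2\alpha k/N}\to\sum_{l\ge1}e^{-2\alpha l}
\]
for good $\alpha$, and hence for all $\alpha>0$ by monotonicity.

Fix a good $\alpha$. Finite measures on $[0,\infty)$ converge weakly to a finite measure if their Laplace transforms converge pointwise on $[0,\infty)$ to its transform~\cite[Sec.~XIII.1]{Fe}. This applies to $\sum_k\xi_k^2e^{-2\alpha k/N}\delta_{k/N}$. Because $\alpha$ is good, it follows that
\begin{equation}\label{weak}
\sum_{k\ge1}u_k(\alpha/N)^2\,\delta_{k/N}\to\sum_{l\ge1}e^{-2\alpha l}\delta_l\quad\text{weakly.}
\end{equation}

\emph{Step 2: most local limits are periodic.} Put
\[
E_N(\zeta)=B_{\alpha/N}(\zeta/N),\qquad
D_N(\zeta)=\frac1{2\pi}\int_0^{2\pi}E_N(\zeta+r)\,dr-e^{-\alpha}.
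\]
The averaging multiplies $e^{\ii k\zeta/N}$ by a factor of modulus $|\sin(\pi k/N)|/(\pi k/N)$. By (\ref{B}) and (\ref{weak}), the mean of $|D_N(\cdot+\ii)|^2$ over its period $2\pi N$ tends to zero. So there are sets $X_N\subset(0,\pi N)\setminus NZ'$, of relative measure tending to $1$, such that
\[
\sup_{\eta\in X_N}\int_0^1|D_N(\eta+r+\ii)|^2dr\to0 .
\]
We may also assume that the distance from $X_N$ to $\{0,\pi N\}$ tends to infinity.

Choose any $\eta_N\in X_N$. By Montel's theorem, the functions $E_N(\eta_N+\cdot)$ form a normal family in the upper half-plane. Let $E$ be any subsequential limit. Then $|E|\le1$, and the identity theorem gives $\frac1{2\pi}\int_0^{2\pi}E(\zeta+r)dr=e^{-\alpha}$ for all $\zeta$. Differentiation shows that $E$ is $2\pi$-periodic. Thus $E(\zeta)=\tilde E(e^{\ii\zeta})$, where $\tilde E$ is analytic in the unit disc, $|\tilde E|\le1$ and $\tilde E(0)=e^{-\alpha}$.

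\emph{Step 3: each limit has one zero per period.} The zeros of $E_N$ are the points $a+\ii\alpha$ with $a\in\pm NZ'+2\pi N\mathbb Z$. By Hurwitz's theorem, every zero of $\tilde E$ has modulus $e^{-\alpha}$. Jensen's inequality then allows at most one zero, counted with multiplicity.

Suppose there is none. Then $\min_a|a-\eta_N|\to\infty$. The product formula for the sine gives, for each fixed $r>0$,
\[
\log|E_N(\eta_N+\ii r)|=-\frac12\sum_a\log\Big(1+\frac{4\alpha r}{(a-\eta_N)^2+(r-\alpha)^2}\Big)
=-(1+o(1))\sum_a\frac{2\alpha r}{(a-\eta_N)^2}.
\]
Hence $\log|E(\ii r)|=r\log|E(\ii)|$. This contradicts $\log|E(\ii r)|\to-\alpha$ as $r\to\infty$. So the zeros of $E$ are simple and form one progression of step $2\pi$.

By Hurwitz's theorem again, the gap of $NZ'$ that contains $\eta_N$ has length tending to $2\pi$. The convergence is uniform on $X_N$, since $\eta_N$ was arbitrary. Thus $Z'$ has $n-o(n)$ gaps of length $(1+o(1))\pi/n$. All but at most $2K=o(n)$ of them are gaps of $Z$. The other gaps of $Z$ number $o(n)$ and have total length $o(1)$. This proves the claim.\epf

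The method also applies to state recovery in the setting of~\cite{BCMN}. Take $q=0$ and Dirichlet ends. The inf-sup constant in $H_0^1$ between the first $m$ sines and the point values on $Z$ is
\[
\beta_1(Z)=\inf\big\{\|(\Pi_fw)'\|/\|w'\|:\ 0\ne w\in H_0^1(0,\pi),\ w|_Z=0\big\}.
\]

\begin{corollary}\label{cor}
As $m\to\infty$, uniformly in $n\ge m$,
\[
\sup_{|Z|=n}\beta_1(Z)=\frac{\sin(\pi\theta/2)}{\pi\theta/2}+O(m^{-1/3}\log m),\qquad \theta=m/n .
\]
For $n=m$ the limit is $2/\pi$.
\end{corollary}

\pf Put $\Phi_1^2=\sum_l\theta^2/(\theta+2l)^2=(\pi\theta/2)^2/\sin^2(\pi\theta/2)$. The proof of Lemma~\ref{l3}, with squares in place of fourth powers, gives $\beta_1(Z_n)^{-2}\le\Phi_1^2$.

For arbitrary $Z$, we have $\mu=m$. In (\ref{psi}), use the measures $d\nu_a=4ve^{-2av}dv$ restricted to $v\ge1/(mN)$, and define $S$ by (\ref{AS}). Since $A\le1/(2Nv)$,
\[
S=\sum_{l\ne0}(\mu+lN)^{-2}+O(N^{-2}/m),\qquad \mu^2S=\Phi_1^2-1+O(1/m).
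\]
As before, $\psi$ vanishes on $Z$. For $k+a>0$ we have $\int e^{-2kv}d\nu_a\le(k+a)^{-2}$. The Cauchy--Schwarz inequality therefore gives $\sum(\mu+k)^2\psi_k^2\le S$ over the range in (\ref{energy}).

Define $g$ with coefficients $(\mu+k)\psi_k$, $k\in I$. Cauchy's estimate now gives
\[
\|g_+\|_\infty\le4\int_{1/(mN)}^\infty\frac{\mu v+1}{\sinh Nv}\,dv\le c\sqrt S\log m .
\]
Apply the proof of Lemma~\ref{l5} to $w_\omega'=\sum_k(\omega+k)\psi_k\cos((\omega+k)z)$. The only further change is a factor $\log m$ in the bound for $J_\omega$. The result is $\beta_1(Z)^{-2}\ge\Phi_1^2-cm^{-1/3}\log m$.\epf

\subsection{The learning rate and the lag}
A larger $\gamma$ shortens the lag $1/\gamma$ but lets more of the fast source into the estimate. For a uniform rod this effect can be computed for every $m$ and $n$.

\begin{theorem}\label{th3}
Let both ends be Dirichlet, let $M=n+1$, and let $q$ be a constant in $[0,5M^2]$. Use the sensors $z_j=j\pi/M$ and the matrix $\bm F=(\pi/M)\bm C_s^T$. With $\lambda_k=k^2+q$ for $k\in\mathbb Z$, put
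\[
\Sigma_r=\sum_{l\ne0}\Big(\frac{\lambda_m}{\lambda_{m+2lM}}\Big)^r,\qquad
\bar R=\sqrt{1+\Sigma_2},\qquad
\bar\gamma=\frac{\lambda_m}{\sqrt{1-\Sigma_4/\Sigma_2}} .
\]
Then $R(m,Z_n)=\bar R$. There is a critical rate $\gamma_c\in[\lambda_m,\bar\gamma]$ such that $R_\gamma=\bar R$ for $\gamma\le\gamma_c$ and $R_\gamma>\bar R$ for $\gamma>\gamma_c$. For all $\gamma>0$,
\begin{equation}\label{growth}
R_\gamma^2\le\bar R^2+\frac{\pi\sqrt\gamma}{\sqrt2\,M}.
\end{equation}
\end{theorem}

\pf The function
\[
w=\Sigma_2\sin mz-\sum_{l\ne0}\Big(\frac{\lambda_m}{\lambda_{m+2lM}}\Big)^2\sin\big((m+2lM)z\big)
\]
lies in $V_{Z_n}$ and satisfies $\|\Pi_s\cL w\|^2=\Sigma_2\|\Pi_f\cL w\|^2$. By Lemma~\ref{l1}(i), $R_\gamma\ge R(m,Z_n)\ge\bar R$.

Discrete orthogonality of the sines gives $\bm F\bm C_s=\bm I$. It also shows that the $(j,k)$ entry of $\bm F\bm C_f$ is $\pm1$ if $k\sim j$, and $0$ otherwise. The rows of $\bm G$ thus have disjoint supports. With $u=\omega^2$, (\ref{Rg}) becomes
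\begin{equation}\label{exact}
R_\gamma^2=1+\max_{j\le m}\,\sup_{u\ge0}\frac{W_j(u)}{1+u/\gamma^2},\qquad
W_j(u)=\sum_{l\ne0}\frac{u+\lambda_j^2}{u+\lambda_{j+2lM}^2}.
\end{equation}
Hence $R_\gamma$ is nondecreasing and lower semicontinuous in $\gamma$.

The function $k\mapsto(k^2+q)^{-2}$ is convex for $k\ge M$, because $q\le5M^2$. Pairing $l$ with $-l$ shows that $\sum_{l\ne0}\lambda_{j+2lM}^{-2}$ is nondecreasing in $j$. So $W_j(u)\le\Sigma_2(1+u/\lambda_m^2)$, and $R_\gamma=\bar R$ for $\gamma\le\lambda_m$. On the other hand, $W_m(0)=\Sigma_2$ and $W_m'(0)=\Sigma_2/\bar\gamma^2$. If $\gamma>\bar\gamma$, the quotient in (\ref{exact}) with $j=m$ therefore exceeds $\Sigma_2$ for small $u>0$. This proves the statements on $R(m,Z_n)$ and $\gamma_c$.

Finally, $|j+2lM|\ge|l|M$ gives
\[
W_j(u)\le W_j(0)+\frac{2u}M\int_0^\infty\frac{dk}{u+k^4}\le\Sigma_2+\frac{\pi u^{1/4}}{\sqrt2\,M}.
\]
Since $u^{1/4}\le\sqrt\gamma\,(1+u/\gamma^2)$, (\ref{growth}) follows.\epf

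\begin{theorem}\label{th4}
For the system (\ref{plant}) with any $n$ point sensors, every estimator with performance $(R,\tau)$ satisfies $\tau\ge c\,n^{-2}R^{-4}$.
\end{theorem}

\pf For $0<\epsilon\le1$, take a smooth function $\rho$ that vanishes within distance $\epsilon$ of $Z\cup\{0,\pi\}$ and equals $1$ beyond distance $3\epsilon$. Choose it with $|\rho^{(r)}|\le c\epsilon^{-r}$ for $r=0,1,2$. Then $w=\rho\phi_1\in V_Z$. Since $\phi_1$, $\phi_1'$ and $\phi_1''$ are bounded,
\[
\|w-\phi_1\|+\epsilon^2\|\cL(w-\phi_1)\|\le c_1\sqrt{n\epsilon}
\]
with a constant $c_1\ge1$ that depends only on the system.

With $\chi$ as in Lemma~\ref{l1}, the state $x=\chi(t)\epsilon^2\sin(t/\epsilon^2)w$ has zero output. For $t\ge1$ its source is $\cos(t/\epsilon^2)w+\epsilon^2\sin(t/\epsilon^2)\cL w$. Put $a^2=\|w\|^2+\epsilon^4\|\cL w\|^2$. Divide (\ref{perf}) by $\sqrt{T/2}$, let $T\to\infty$, and use $\Pi_f\phi_1=0$. This gives
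\[
a\le c_1R\sqrt{n\epsilon}+\tau\epsilon^{-2}a .
\]
By Lemma~\ref{l1}(i), $R\ge1$. Choose $\epsilon=1/(16c_1^2R^2n)$. Then $a\ge3/4$, and so $\tau\ge2\epsilon^2/3$.\epf

\begin{remark}
On the rod of Theorem~\ref{th3}, the observer matches this bound up to a constant factor. For any $R\ge\sqrt2\,\bar R$, the rate $\gamma=M^2R^4/(2\pi^2)$ gives performance $(R,\,2\pi^2M^{-2}R^{-4})$ by (\ref{growth}). If $m/n$ is bounded below, the rate $\gamma=\lambda_m$ gives the ratio $\bar R$ together with a lag of the optimal order $n^{-2}$.
\end{remark}

\section{Numerical evaluation}\label{s5}
The rod of~\cite{FL} has Dirichlet ends and $q=2$, so Theorem~\ref{th3} applies for all $n\ge m$. Table~\ref{tab} evaluates its formulas for the six configurations studied there. The entries are rounded values of the series, not simulation results.

\begin{table}[!h]
\centering
\caption{Best ratio for even spacing, and bounds on the critical learning rate ($q=2$)}\label{tab}
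\begin{tabular}{ccccc}
\hline\hline
$(m,n)$ & $\bar R$ & $\lambda_m$ & $\bar\gamma$ & $\Phi(m/n)$\\ \hline
(2, 2) & 1.061 & 6 & 6.3 & 1.425\\
(2, 3) & 1.015 & 6 & 6.1 & 1.034\\
(3, 3) & 1.086 & 11 & 12.0 & 1.425\\
(2, 4) & 1.005 & 6 & 6.0 & 1.007\\
(3, 4) & 1.026 & 11 & 11.2 & 1.067\\
(4, 4) & 1.114 & 18 & 20.3 & 1.425\\
\hline\hline
\end{tabular}
\end{table}

The tabulated ratios increase along $n=m$, and Theorem~\ref{th1} shows that their limit is $1.4246$. In these examples the critical rate is within $13\%$ of $\lambda_m$. As $n=m\to\infty$, we have $\Sigma_2\to\pi^4/48-1$ and $\Sigma_4\to17\pi^8/80640-1$, so $\bar\gamma/\lambda_m$ tends to about $5.95$.

The quotients reported in~\cite{FL} for $(3,4)$ and $(4,4)$ exceed $\bar R$. They come from a finite-difference simulation with other gains and include the transient after an abrupt source, so they are not values of $\bar R$.

\section{Conclusion}\label{s6}
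For linear reaction-diffusion systems on an interval with fixed, noise-free point sensors, the best worst-case ratio of RMSE to ideal RMSE, in the sense of (\ref{perf}), is asymptotically $\Phi(m/n)$. No estimator or placement improves on this limit, and an adaptive observer with evenly spaced sensors reaches it. When $m/n$ has a positive limit, asymptotically even spacing is also necessary. On a uniform Dirichlet rod, the learning rate can be raised to $\lambda_m$ at no cost in the ratio. We have not determined the exact minimizing placement for finite $n$, or whether the remainder $O(m^{-1/3})$ is sharp. Measurement noise and higher-dimensional domains remain to be treated.

\appendix[Proof of Lemma~\ref{l2}]
Fix $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta(r)=r$ near $0$. Put
\[
\rho(z)=1+h\big[b_0\vartheta(z/h)+b_\pi\vartheta((z-\pi)/h)\big],
\]
where $b=0$ at a Dirichlet end. Then $|\rho-1|\le ch$, $|\rho'|\le c$ and $|\rho''|\le c/h$. At each end, $\rho=1$ and $\rho'=b$. For small $h$, the map $w\mapsto\rho w$ is therefore a bijection from $V_Z^0$ onto $V_Z$.

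Let $w\in V_Z^0$. It vanishes at an endpoint of every gap, so $\|w\|\le h\|w'\|$. Integration by parts gives $\|w'\|^2\le\|w\|\|w''\|$. Hence $\|w'\|\le h\|w''\|$ and $\|w\|\le h^2\|w''\|$. It follows that
\begin{equation}\label{pert}
\|\cL(\rho w)-\cL_0w\|=\|(\rho-1)w''+2\rho'w'+(\rho''-q\rho)w\|\le ch\|\cL_0w\|.
\end{equation}
For small $h$, these inequalities show that $\cL_0$ is injective on $V_Z^0$ and $\cL$ is injective on $V_Z$.

By the classical Sturm--Liouville asymptotics~\cite[Sec.~1.1]{FY}, the normalized eigenfunctions of $\cL$ and $\cL_0$ satisfy $\|\phi_k-\phi_k^0\|\le c/k$ for a suitable choice of signs. Write
\[
\Pi_f-\Pi_f^0=\sum_{k>m}\big[(\phi_k-\phi_k^0)\otimes\phi_k+\phi_k^0\otimes(\phi_k-\phi_k^0)\big].
\]
Estimating both sums in the Hilbert--Schmidt norm gives $\|\Pi_f-\Pi_f^0\|\le cm^{-1/2}$. Together with (\ref{pert}), this yields
\[
\left|\frac{\|\Pi_f\cL(\rho w)\|}{\|\cL(\rho w)\|}-\frac{\|\Pi_f^0\cL_0w\|}{\|\cL_0w\|}\right|\le c(h+m^{-1/2})
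\]
for all nonzero $w\in V_Z^0$. Taking infima proves the lemma.\epf

\end{document}
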